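# Convergence of Hilbert-valued Perturbed Subgradient Algorithms through Sublevel Sets

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Barty, Roy and Strugarek on projected subgradient algorithms in a Hilbert space, with biased noises whose variance may grow to infinity. The theorem states that, almost surely, the costs tend to the optimal value and the iterates converge weakly to a solution.

Our Lyapunov function is the squared distance to a sublevel set of the cost. It converges by the usual one-step estimate, and it vanishes infinitely often, so it tends to zero. This observation replaces the analysis of oscillations on which earlier proofs rest. The only probabilistic limit theorem we need is the convergence of nonnegative supermartingales.

The proof treats subspaces and general convex constraints together, and shows that one of the original noise assumptions can be removed. In a last part, we obtain the companion theorem on saddle points by the same method.

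*Key words*: Perturbed Subgradient; Sublevel Sets; Almost Sure Weak Convergence; Infinite Dimensional Problems

*MSC Subject Classification*: Primary: 62L20; Secondary: 90C15, 90C25

## 1. Introduction

Stochastic approximation, which goes back to [RM51], is a natural tool for optimization problems whose unknown is a function, such as a feedback law. With these problems in mind, Barty, Roy and Strugarek ([BRS07], Theorem 3.1) proved the convergence of a projected subgradient algorithm in a Hilbert space. Their noises may be biased, and their variance need not be bounded in time.

Convergence proofs for such algorithms usually begin with the squared distance from the iterate $x_t$ to a solution. A supermartingale argument ([RS71]) shows that this distance converges and that the lower limit of the costs $f(x_t)$ is the optimal value. In finite dimension, compactness then finishes the proof. In infinite dimension, one must show that every weak cluster point is a solution, and the main work is to turn the lower limit into a limit.

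In the deterministic case, this is done in [AIS98] by a lemma on sequences whose one-step variations are controlled by the stepsizes. Stochastic forms of this lemma appear in [BRS07], in [GP19], and recently in [Pis26]. Each needs a second estimate on the algorithm, followed by a study of the excursions of the cost away from the optimal value.

We use neither. The first estimate remains valid when the solution is replaced by a sublevel set, because projecting onto a sublevel set never increases the cost. The distance to this set therefore converges. If the level is above the optimal value, the iterates visit the set infinitely often, and the limit must be zero.

Section 2 contains the one lemma we need. The theorem is stated and proved in subsection 3.2, and subsection 3.3 compares the proof with earlier ones and gives the origin of its ingredients. Section 4, on which the main proof does not depend, deals with saddle points.

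## 2. Auxiliary lemma

We work on a probability space with a filtration $(\mathcal F_t)$. We use Doob's theorem: a nonnegative supermartingale converges almost surely (a.s.) to a finite limit. The following consequence is a form of the lemma of [RS71], and we include its classical proof.

**Lemma 2.1** *Let $\Lambda_t>0$, $\alpha_t\ge0$ and $\zeta_t\ge0$ be finite $\mathcal F_t$-measurable random variables such that*

$$\forall t\in\mathbb N,\quad \mathbb E(\Lambda_{t+1}|\mathcal F_t)\le(1+\alpha_t)\Lambda_t-\zeta_t .$$

*Then, a.s. on the event $\{\sum_t\alpha_t<+\infty\}$, the sequence $(\Lambda_t)$ has a finite limit and $\sum_t\zeta_t<+\infty$.*

Proof. Set $\pi_t=\Lambda_0\prod_{k<t}(1+\alpha_k)$. Since $\pi_{t+1}$ is $\mathcal F_t$-measurable, dividing the assumption by $\pi_{t+1}$ shows that

$$M_t=\frac{\Lambda_t}{\pi_t}+\sum_{k<t}\frac{\zeta_k}{\pi_{k+1}}$$

is a nonnegative supermartingale, with $M_0=1$. It thus converges a.s. The sum is nondecreasing and at most $M_t$, so both terms converge. On the given event, $\pi_t$ increases to a finite positive limit, and both claims follow. □

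## 3. Minimization Problems

### 3.1 Algorithm

Let $X$ be a real Hilbert space, $X^f$ a nonempty closed convex subset of $X$ (possibly a subspace), and $f:X\to\mathbb R$. The problem is

$$\min_{x\in X^f}f(x).\tag{1}$$

For a nonempty closed convex set $K$, we write $\Pi_K$ for the projection onto $K$, which is nonexpansive, and $d(x,K)=\|x-\Pi_K(x)\|$.

**Algorithm 3.1** *Starting from $x_0\in X^f$, possibly random, compute*

$$x_{t+1}=\Pi_{X^f}\big(x_t+\gamma_t(s_t+w_t)\big).$$

Here $s_t$ is the search direction and $w_t$ the noise. The filtration is any one to which $(x_t)$ is adapted, for instance $\mathcal F_t=\sigma(x_0,\dots,x_t)$. As usual, $X$-valued random variables are measurable in the sense of Bochner, so each takes its values a.s. in a separable subspace. The space $X$ itself need not be separable.

### 3.2 Convergence Proof

**Theorem 3.1** *Suppose that the following conditions hold, those on random variables a.s. and for every $t\in\mathbb N$.*

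*(i) $f$ is convex, $f(x)\to+\infty$ as $\|x\|\to\infty$, and $\partial f(x)\neq\emptyset$ for $x\in X^f$.*

*(ii) $s_t$ is $\mathcal F_t$-measurable.*

*(iii) For some $a_1,a_2\ge0$,*

$$\forall x\in X^f,\ \forall v\in\partial f(x),\quad\|v\|\le a_1\|x\|+a_2.\tag{2}$$

*(iv) For some constant $\kappa>0$, $-s_t/\kappa\in\partial f(x_t)$.*

*(v) For some constants $b\ge0$, $A>0$, deterministic $\eta_t\ge0$, $\epsilon_t>0$, and some $v_t\in\partial f(x_t)$,*

$$\|\mathbb E(w_t|\mathcal F_t)\|\le b\eta_t(1+\|v_t\|),\qquad \mathbb E(\|w_t\|^2|\mathcal F_t)\le A\Big(1+\frac{\|v_t\|^2}{\epsilon_t}\Big).\tag{3}$$

*(vi) The deterministic stepsizes $\gamma_t>0$ satisfy*

$$\sum_t\gamma_t=+\infty,\qquad\sum_t\Big(\gamma_t^2+\frac{\gamma_t^2}{\epsilon_t}+b\gamma_t\eta_t\Big)<+\infty.\tag{4}$$

*Then the solution set $S$ of* (1) *is nonempty. Almost surely, $f(x_t)$ tends to the optimal value $f_S$, and $(x_t)$ converges weakly to a point of $S$.*

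*(vii) If in addition $f$ is strongly convex with modulus $B>0$, then $S$ is a single point, to which $(x_t)$ converges strongly a.s.*

Proof. By (2) and the subgradient inequality,

$$\forall x,y\in X^f,\quad f(x)\le f(y)+(a_1\|x\|+a_2)\|x-y\|.\tag{5}$$

Hence $f$ is continuous on $X^f$. Its nonempty sublevel sets in $X^f$ are closed, convex and bounded, and thus weakly compact. They are nested, so their intersection $S$ is nonempty. For $n\ge1$, let

$$S_n=\{x\in X^f: f(x)\le f_S+1/n\}.$$

*Step 1: one estimate.* With $G_t=1+a_1\|x_t\|+a_2$, assumptions (iii)–(v) give

$$\|s_t\|\le\kappa G_t,\qquad\|\mathbb E(w_t|\mathcal F_t)\|\le b\eta_tG_t,\qquad\mathbb E(\|w_t\|^2|\mathcal F_t)\le A(1+G_t^2/\epsilon_t).\tag{6}$$

Let $K\subset X^f$ be nonempty, closed, convex and bounded, and set

$$y_t=\Pi_K(x_t),\qquad\Lambda_t=1+d(x_t,K)^2=1+\|x_t-y_t\|^2.$$

Both are $\mathcal F_t$-measurable. As $K$ is bounded, $G_t\le C\sqrt{\Lambda_t}$ for some deterministic constant $C$. Since $y_t\in K\subset X^f$ and $\Pi_{X^f}$ is nonexpansive,

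$$\begin{aligned}\Lambda_{t+1}&\le1+\|x_{t+1}-y_t\|^2\le 1+\|x_t-y_t+\gamma_t(s_t+w_t)\|^2\\&\le\Lambda_t+2\gamma_t\langle s_t+w_t,x_t-y_t\rangle+2\gamma_t^2\big(\|s_t\|^2+\|w_t\|^2\big).\end{aligned}$$

All terms are integrable on each of the $\mathcal F_t$-measurable events $\{\|x_t\|\le m\}$, so we may condition on $\mathcal F_t$. Using (6), $\Lambda_t\ge1$ and $\|x_t-y_t\|\le\sqrt{\Lambda_t}$, we get

$$\mathbb E(\Lambda_{t+1}|\mathcal F_t)\le(1+\alpha_t)\Lambda_t+2\gamma_t\langle s_t,x_t-y_t\rangle,\tag{7}$$

where $\alpha_t=2Cb\gamma_t\eta_t+2\gamma_t^2(\kappa^2C^2+A+AC^2/\epsilon_t)$ is summable by (4). By (iv), the last term of (7) is at most $-\zeta_t$, where $\zeta_t=2\kappa\gamma_t(f(x_t)-f(y_t))$.

Now let $K$ be either a singleton $\{z\}$ with $z\in S$, or one of the sets $S_n$. Then $\zeta_t\ge0$. This is clear for $\{z\}$. For $S_n$, either $x_t\in S_n$ and $y_t=x_t$, or $f(x_t)>f_S+1/n\ge f(y_t)$. Lemma 2.1 therefore shows that, for each such $K$, almost surely

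$$d(x_t,K)\ \text{has a finite limit, and}\quad\sum_t\gamma_t\big(f(x_t)-f(\Pi_K(x_t))\big)<+\infty.\tag{8}$$

*Step 2: convergence of the costs.* Choose a closed separable subspace $X_0$ which meets $S$ and a.s. contains all the $x_t$, and a countable dense subset $D$ of $S\cap X_0$. Almost every trajectory lies in $X_0$ and satisfies (8) for all the sets $S_n$, $n\ge1$, and $\{z\}$, $z\in D$. We fix such a trajectory for the rest of the proof.

By (8) for one singleton, $(x_t)$ is bounded and $\sum_t\gamma_t(f(x_t)-f_S)<+\infty$. Since $\sum_t\gamma_t=+\infty$, the trajectory visits each $S_n$ infinitely often. The convergent sequence $d(x_t,S_n)$ thus vanishes infinitely often, so its limit is $0$. By (5),

$$0\le f(x_t)-f_S\le\frac1n+(a_1\|x_t\|+a_2)\,d(x_t,S_n).$$

Letting $t\to\infty$ and then $n\to\infty$ gives $f(x_t)\to f_S$.

*Step 3: convergence of the iterates.* Let $u$ and $u'$ be weak limits of subsequences of $(x_t)$. The sets $X_0$ and $S_n$ are weakly closed, and each contains $x_t$ for large $t$. Hence $u,u'\in S\cap X_0$. For $z,z'\in D$, the quantity

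$$2\langle x_t,z-z'\rangle=\|x_t-z'\|^2-\|x_t-z\|^2+\|z\|^2-\|z'\|^2$$

converges by (8), so $\langle u-u',z-z'\rangle=0$. Letting $z\to u$ and $z'\to u'$ gives $u=u'$. The bounded sequence $(x_t)$ has thus a single weak cluster point, which lies in $S$, and it converges weakly to this point.

Finally, under (vii), strong convexity gives for $x^*\in S$ and $x\in X^f$

$$f_S\le f\Big(\frac{x+x^*}2\Big)\le\frac{f(x)+f_S}2-\frac B8\|x-x^*\|^2.\tag{9}$$

Hence $S=\{x^*\}$ and $\|x_t-x^*\|^2\le\frac4B(f(x_t)-f_S)\to0$. □

**Remark 3.1 (A noise assumption removed)** *When $X^f$ is not a subspace, [BRS07] also assumes, as its condition (4c), that $\mathbb E(\|w_t\|\,|\mathcal F_t)\le g(\|v_t\|)$ for a bounded function $g$. We have not used this condition, and it does not follow from the others. For example, take $X=\mathbb R$, $X^f=[1,2]$, $f(x)=|x|$, $s_t=-1$, $\gamma_t=(t+1)^{-1}$, $\epsilon_t=(t+1)^{-1/2}$, and $w_t=\pm(t+1)^{1/4}$ with independent fair signs. Theorem 3.1 applies with $b=0$ and $A=1$, although $v_t=1$ and $|w_t|\to\infty$.*

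**Remark 3.2 (Existence of subgradients)** *In [BRS07], the property $\partial f(x)\ne\emptyset$ is listed in (i) as a consequence of the assumptions on $f$. It does hold when $f$ is lower semicontinuous, which the proof given there uses. We have written it as a hypothesis because, in infinite dimension, convexity and coercivity alone do not even ensure that solutions exist. Indeed, if $\ell$ is a discontinuous linear form, then $\|x\|^2+|\ell(x)-1|$ does not attain its infimum $0$.*

### 3.3 Comparison with existing results

The proof in [BRS07] first bounds the expected squared distance to a solution by a Gronwall-type lemma, and then applies a convergence theorem for quasimartingales. It next derives a second estimate,

$$f(x_t)-\mathbb E(f(x_{t+1})|\mathcal F_t)\le\delta\gamma_t,\tag{10}$$

by one argument for subspaces and by another, using condition (4c), for other convex sets. A second lemma deduces the convergence of the costs from (10). A third, on quasi-Fejér sequences, gives weak convergence.

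Geiersbach and Pflug ([GP19], Theorem 3.6) treat differentiable costs, with a second moment bound that does not depend on time. They shorten the first part by using [RS71], but still rely on (10). They stop the process when it leaves a ball, in order to make $\delta$ deterministic. They then exclude oscillations of the cost with two interlaced sequences of stopping times (their Proposition 3.2). For the stochastic proximal point method in Hadamard spaces, Pischke ([Pis26], Lemma 3.3) settles the corresponding step by a pathwise study of excursions and Kolmogorov's two-series theorem. His lemma requires the increments to be controlled by an i.i.d. sequence.

In our proof, estimate (10), the distinction between constraint sets, the stopping times and the oscillation lemma all disappear. Their place is taken by the choice $K=S_n$ in an estimate which is needed anyway for $K=\{z\}$.

The remaining ingredients are known. For a singleton, Step 1 is the standard computation. Step 3 is the argument of Opial ([Opi67]), with null sets handled through a countable dense subset as in [CP15]. Sublevel sets have long been used to confine deterministic subgradient iterates, see [Sho85] and [Kiw04]. In a stochastic setting, [BCCP26] (Lemma 10) controls the distance to an enlarged sublevel set by comparison with Markov chains, and obtains bounds in expectation for constant stepsizes in dimension one. Our contribution is to apply supermartingale convergence to the distances $d(x_t,S_n)$ and to deduce Step 2 from it. We do not know of an earlier proof along these lines.

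## 4. Saddle Point Problems

### 4.1 Algorithm

Let $P^f$ be a closed convex subset of a second Hilbert space $P$. Let $L:X\times P\to\mathbb R$ be convex-concave, with a saddle point $(x^*,p^*)$ over $X^f\times P^f$, and write $L^*=L(x^*,p^*)$.

**Algorithm 4.1** *Starting from $(x_0,p_0)\in X^f\times P^f$, compute*

$$x_{t+1}=\Pi_{X^f}\big(x_t+\gamma_t(s_t+w_t)\big),\qquad p_{t+1}=\Pi_{P^f}\big(p_t+\gamma_t(r_t+w'_t)\big).$$

Throughout this section, $x_t,p_t,s_t,r_t$ are $\mathcal F_t$-measurable.

### 4.2 Convergence Proof

The direction $s_t$ no longer comes from a fixed cost, so the last term of (7) may be positive. However, this term vanishes when $x_t\in K$, which is enough.

**Proposition 4.1** *Let $(x_t)$ follow Algorithm 3.1, with $s_t$ $\mathcal F_t$-measurable, and assume* (4) *and* (6). *Let $h:X^f\to[0,+\infty)$ be convex and Lipschitz on bounded sets, with $h(x^*)=0$ for some $x^*\in X^f$. If a.s. $(x_t)$ is bounded and $\sum_t\gamma_th(x_t)<+\infty$, then $h(x_t)\to0$ a.s.*

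Proof. Inequality (7) was derived from (6) alone. Apply it to

$$K=\{x\in X^f: h(x)\le1/n,\ \|x-x^*\|\le n\}.$$

Bounding its last term with (6), we get

$$\mathbb E(\Lambda_{t+1}|\mathcal F_t)\le\big(1+\alpha_t+2\kappa C\gamma_t1_{\{x_t\notin K\}}\big)\Lambda_t.$$

Almost surely on the event $\Omega_n=\{\sup_t\|x_t-x^*\|\le n\}$, we have

$$\sum_t\gamma_t1_{\{x_t\notin K\}}\le n\sum_t\gamma_th(x_t)<+\infty.$$

Hence, a.s. on $\Omega_n$, the sequence $d(x_t,K)$ vanishes infinitely often, and it converges by Lemma 2.1. Its limit is $0$, so $\limsup_th(x_t)\le1/n$. Almost every trajectory belongs to $\Omega_n$ for all large $n$, which gives the result. □

**Theorem 4.1** *Suppose that:*

*(i) for $(x,p)\in X^f\times P^f$, the sets $\partial_xL(x,p)$ and $\partial_pL(x,p)$ are nonempty, and their elements have norm at most $a_1\|x\|+a_2$ and $a_1\|p\|+a_2$ respectively;*

*(ii) for some $\kappa_0>0$ and all $t$, a.s.,*

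$$\langle s_t,x_t-x^*\rangle+\langle r_t,p_t-p^*\rangle\le\kappa_0\big(L(x^*,p_t)-L(x_t,p^*)\big);$$

*(iii) each of the triples $(x_t,s_t,w_t)$ and $(p_t,r_t,w'_t)$ satisfies* (6), *with its own constants and its own sequences $(\epsilon_t)$, $(\eta_t)$ subject to* (4).

*Then a.s. $(x_t)$ and $(p_t)$ are bounded, $L(x_t,p^*)\to L^*$ and $L(x^*,p_t)\to L^*$. If $L(\cdot,p^*)$ is strongly convex, then $x_t\to x^*$ strongly a.s.*

These assumptions follow directly from those of Theorem 4.1 in [BRS07], without its first moment condition (29e).

Proof. The functions $h=L(\cdot,p^*)-L^*$ on $X^f$ and $k=L^*-L(x^*,\cdot)$ on $P^f$ are convex and nonnegative, and vanish at $x^*$ and $p^*$ respectively. As in (5), they are Lipschitz on bounded sets. Let $\Lambda_t=2+\|x_t-x^*\|^2+\|p_t-p^*\|^2$. Adding the inequalities (7) for $\{x^*\}$ and $\{p^*\}$, and using (ii), we obtain

$$\mathbb E(\Lambda_{t+1}|\mathcal F_t)\le(1+\alpha_t)\Lambda_t-2\kappa_0\gamma_t\big(h(x_t)+k(p_t)\big)$$

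for a summable sequence $(\alpha_t)$. By Lemma 2.1, a.s. the iterates are bounded and $\sum_t\gamma_t(h(x_t)+k(p_t))<+\infty$. Proposition 4.1 gives $h(x_t)\to0$ and $k(p_t)\to0$. The last claim follows from (9) applied to $L(\cdot,p^*)$. □

**Remark 4.1 (Weaker assumptions for minimization)** *In Theorem 3.1, coercivity can be replaced by $S\ne\emptyset$. As suggested in Remark 3.4 of [BRS07], assumption (iv) can also be replaced by a bound $\|s_t\|\le cG_t$ together with $\langle s_t,x_t-z\rangle\le\kappa(f_S-f(x_t))$ for all $z\in S$. Indeed,* (8) *still holds for singletons, Proposition 4.1 with $h=f-f_S$ gives the convergence of the costs, and Step 3 is unchanged.*

## 5. Conclusions

The convergence theorem of [BRS07] follows from a single estimate on the distance to a convex set. Applied to solutions and to sublevel sets, this estimate gives the convergence of both the costs and the iterates. No control of the one-step variations of the cost is required. For this reason, the first moment assumption on the noises can be dropped, for minimization and saddle point problems alike.
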